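# Exact minimax recovery of latent factors from a few functional covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor augmentation removes the dependence among functional covariates by estimating the latent factors they share. Existing consistency theory needs a growing cross-section or vanishing idiosyncratic variation. This article shows that two curves suffice when their loadings lie outside the Cameron–Martin spaces of their idiosyncratic parts, and it determines the exact asymptotic minimax risk of recovering the factors in the Gaussian model. For $n$ subjects and $G\ge2$ curves with common regularity $\gamma$ and radius $L$, this risk is
$$
\frac{(1+\gamma)L}{G}\left\{\frac{\gamma}{\gamma+2}\cdot\frac{G}{(G-1)n}\right\}^{\gamma}.
$$
A general formula covers unequal regularities and polynomially many curves. The risk is attained by the leading eigenvectors of a harmonic mean of weighted Gram matrices. When the eigenfunctions are unknown and the eigenvalues decay polynomially, standardized sample scores attain the same rate. Principal component analysis of the pooled raw scores is inconsistent for fixed $G$ at every truncation level. As an application, factor-augmented selection is consistent without an irrepresentable condition.

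## 1 Introduction

Many studies record several curves on each subject, and these curves tend to move together. A factor structure explains this by a few latent variables that enter each curve through loading functions. Ma, Shen, Feng and Liu (2025) estimate such a structure, which they call fFAS, by truncating the Karhunen–Loève expansion of each curve and applying principal component analysis to the pooled scores. They then remove the estimated factors before selecting covariates, in the manner of Fan, Ke and Wang (2020). The selection step depends on the accuracy of the factors, and two questions about that accuracy remain.

The first is whether the factors can be recovered from a fixed number $G$ of curves. For scalar variables with nondegenerate noise they cannot (Guttman, 1955). Accordingly, the consistency theories of Bai (2003) for scalar panels and of Tavakoli, Nisol and Hallin (2019) for functional panels let $G$ diverge, while Hörmann and Jammoul (2020) obtain a growing cross-section from the sampling grid. The fixed-$G$ bound of Ma et al. (2025, Theorem 1) contains an idiosyncratic term that does not decrease with the sample size. Yet a single curve can determine a class label exactly (Delaigle and Hall, 2012; Berrendero, Cuevas and Torrecilla, 2018; Delaigle, Hall and Pham, 2019). This suggests that the scalar obstruction need not apply to curves.

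The second question is how accurate the best estimator is, and how many scores it must keep. The closest results concern canonical correlation analysis. Ma and Li (2016) give minimax rates for two vectors whose dimensions are small relative to the sample size; their lower bound vanishes at canonical correlation one. Bykhovskaya and Gorin (2023) compute the limiting error of sample canonical variables when the total dimension is a fraction of the sample size. Sørensen, Kanatsoulis and Sidiropoulos (2020) identify an exactly shared subspace by intersecting finite-dimensional column spaces. For curves that determine their factors, the leading canonical correlations equal one and every column space is the whole sample space. None of these results gives the risk in that situation.

This article makes two contributions.

- **The exact minimax risk.** Theorem 1 gives the risk, with its constant, for any fixed number of factors, unequal regularities, and any number of curves from two to a power of $n$. The lower bound holds even if the distribution of each individual curve is known. The optimal estimator requires one eigendecomposition. To my knowledge, even the rate was not known before.
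- **The role of truncation.** Pooled principal components fail at every truncation level (Proposition 1). Standardizing the sample scores, and keeping up to a fixed fraction of $n$ of them, gives the optimal rate without any eigenvalue gap condition (Theorem 2). Consistent variable selection follows (Theorem 3).

Several ingredients are classical. The estimators are weighted forms of Carroll's (1968) generalized canonical analysis. The weights and the least favorable variances are adapted from Pinsker (1980). The proofs use leave-one-out resolvent identities as in Silverstein and Bai (1995), and a conditional form of the van Trees inequality (Gill and Levit, 1995). Noiseless regression over ellipsoids, in which the target is observed, is studied by Ayme and Loureiro (2025).

Section 2 presents the model and the exact risk. Section 3 treats estimated scores and variable selection, and Section 4 concludes. All proofs are in the Supplementary Material.

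**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $P_M$ is the projection onto the column space of $M$. The symbols $c$ and $C$ denote positive constants that may change between lines. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for two-sided bounds of this kind, and $a\sim b$ for $a/b\to1$.

## 2 Optimal recovery of a functional factor structure

### 2.1 Functional observations and their standardized scores

We observe elements of $L^2(\mathcal T)$ of the form
$$
X_i^{(g)}=B_gf_i+u_i^{(g)},\qquad i=1,\dots,n,\quad g=1,\dots,G. \tag{1}
$$
Here $f_i\sim N(0,I_K)$, the loading $B_g$ is a linear map from $\mathbb R^K$ to $L^2(\mathcal T)$, and $u_i^{(g)}$ is centered Gaussian with covariance operator $D_g$. All the $f_i$ and $u_i^{(g)}$ are independent.

The marginal covariance $\Sigma_g=B_gB_g^*+D_g$ is assumed to have infinite rank, with positive eigenvalues $\tau_{g1}\ge\tau_{g2}\ge\cdots$ and eigenfunctions $\phi_{gj}$. Define the standardized scores and their correlations with the factors by
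$$
z^{(g)}_{ij}=\tau_{gj}^{-1/2}\langle X_i^{(g)},\phi_{gj}\rangle,\qquad \psi_{gj}=\mathbb E\big(z^{(g)}_{ij}f_i\big)\in\mathbb R^K .
$$
Let $Z_g=(z^{(g)}_{ij})$, with columns $z_{gj}\in\mathbb R^n$, and let $\Psi_g$ have rows $\psi_{gj}^\top$.

The matrix $F=(f_1,\dots,f_n)^\top$ is identified only up to a linear transformation. An estimator $\widehat F\in\mathbb R^{n\times K}$ is therefore assessed by
$$
\ell(\widehat F)=\frac1n\min_{H\in\mathbb R^{K\times K}}\|F-\widehat FH\|_F^2=\frac1n\|(I-P_{\widehat F})F\|_F^2 .
$$
Say that curve $g$ *reveals the factors* if $f_i$ is almost surely a function of $X_i^{(g)}$. For $\lambda>0$, put
$$
\delta_g(\lambda)=\inf_{\beta:\mathbb R^K\to L^2(\mathcal T)}\Big\{\mathbb E\|f_i-\beta^*X_i^{(g)}\|^2+\lambda\|\beta\|_F^2\Big\},
$$
where the infimum is over linear maps.

**Lemma 1.** *We have*
$$
\delta_g(\lambda)=K-\sum_j\frac{\tau_{gj}}{\tau_{gj}+\lambda}\|\psi_{gj}\|^2=\operatorname{tr}\{I_K+B_g^*(D_g+\lambda)^{-1}B_g\}^{-1}. \tag{2}
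$$
*The following are equivalent: (i) curve $g$ reveals the factors; (ii) $\Psi_g^\top\Psi_g=I_K$; (iii) $\delta_g(\lambda)\to0$ as $\lambda\to0$; (iv) for every $v\ne0$, the function $B_gv$ lies outside the Cameron–Martin space $\operatorname{ran}D_g^{1/2}$.*

**Example 1.** Let $K=1$. A loading drawn from the law of $u_i^{(g)}$ satisfies (iv) almost surely, so it is enough for the loading to be as rough as an idiosyncratic path.

More quantitatively, let $D_g$ have eigenvalues of order $j^{-a}$, and let the squared coefficients of the loading in its eigenbasis be of order $j^{-b}$, where $1<b<a+1$. Interlacing gives $\tau_{gj}\asymp j^{-a}$. Then (2) gives
$$
\sum_{j>m}\psi_{gj}^2\lesssim\delta_g(m^{-a})\lesssim m^{-(a+1-b)} .
$$
Hence $\sum_jj^\gamma\psi_{gj}^2<\infty$ for every $\gamma<a+1-b$.

This motivates the parameter space. Fix any marginal covariances $\Sigma_1,\dots,\Sigma_G$, and let $\mathcal P$ consist of all models (1) with these covariances such that
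$$
\Psi_g^\top\Psi_g=I_K,\qquad \sum_{j>K}(j-K)^{\gamma_g}\|\psi_{gj}\|^2\le L_g,\qquad g=1,\dots,G. \tag{3}
$$
Every family $(\Psi_g)$ satisfying (3) arises from a model: take $B_g=\sum_j\tau_{gj}^{1/2}\phi_{gj}\psi_{gj}^\top$ and $D_g=\Sigma_g-B_gB_g^*$. The exponent $\gamma_g$ measures how quickly the factor variance lost by truncation decreases.

**Assumption 1.** $K$ is fixed, $2\le G\le n^{b_0}$ for a fixed $b_0$, and all pairs $(\gamma_g,L_g)$ lie in a fixed compact subset of $(0,\infty)^2$.

### 2.2 A harmonic factor estimator

Let $\Lambda_g=(1+\gamma_g)L_g\{\gamma_g/(\gamma_g+2)\}^{\gamma_g}$. Define $R_n>0$ and $N_1,\dots,N_G\in(0,n)$ by
$$
R_n=\Lambda_gN_g^{-\gamma_g}\Big(1-\frac{N_g}{n}\Big)\quad\text{for every }g,\qquad \sum_{g=1}^GN_g=(G-1)n. \tag{4}
$$
The solution exists and is unique, because the first equation makes each $N_g$ decrease continuously and strictly from $n$ to $0$ as $R_n$ runs over $(0,\infty)$. Set
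$$
\rho_g=\Lambda_gN_g^{-\gamma_g},\qquad \kappa_g=\frac{\rho_g}{N_g},\qquad M_g=\Big(1+\frac2{\gamma_g}\Big)N_g,\qquad p=\Big\lceil\Big(4+\frac2{\min_g\gamma_g}\Big)n\Big\rceil .
$$
For $j\le p$, define the weights and the weighted Gram matrices
$$
q_{gj}=\min\Big\{\Big(\frac j{M_g}\Big)^{\gamma_g/2},\ \Big(\frac j{M_g}\Big)^{\gamma_g}\log n,\ 1-\frac{N_g}{n\log n}\Big\},\qquad
\Gamma_g=\kappa_g\sum_{j\le p}\big(q_{gj}^{-1}-1\big)z_{gj}z_{gj}^\top . \tag{5}
$$
The first entry of the minimum is Pinsker's weight. The second reduces the shrinkage of the leading scores, and the third keeps $\Gamma_g$ invertible.

The *harmonic factor estimator* $\widehat F_{\rm H}$ has as its columns the $K$ leading eigenvectors of
$$
\big(\Gamma_1^{-1}+\cdots+\Gamma_G^{-1}\big)^{-1}.
$$
Pooled principal components use the arithmetic mean of the raw Gram matrices, which rewards a direction that is prominent in any one curve. The harmonic mean rewards a direction only if every curve represents it with small weighted coefficients.

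### 2.3 The exact minimax risk

**Theorem 1.** *Under Assumption 1, as $n\to\infty$,*
$$
\inf_{\widehat F}\sup_{\mathcal P}\mathbb E\,\ell(\widehat F)\ \sim\ \sup_{\mathcal P}\mathbb E\,\ell(\widehat F_{\rm H})\ \sim\ R_n .
$$
*The infimum is over all estimators, including those that use the $\Sigma_g$, $\gamma_g$ and $L_g$.*

**Corollary 1.** *(a) If $\gamma_g=\gamma$ and $L_g=L$ for all $g$, then*
$$
R_n=\frac{(1+\gamma)L}{G}\left\{\frac{\gamma}{\gamma+2}\cdot\frac{G}{(G-1)n}\right\}^{\gamma}.
$$
*(b) If $G$ and the pairs $(\gamma_g,L_g)$ are fixed and $\gamma_1>\gamma_2\ge\cdots\ge\gamma_G$, then*
$$
R_n\sim\Lambda_1^{1/(1+\gamma_1)}\Big(\sum_{g\ge2}\frac{n^{1+\gamma_g}}{\Lambda_g}\Big)^{-\gamma_1/(1+\gamma_1)}\asymp n^{-\gamma_1(1+\gamma_2)/(1+\gamma_1)} .
$$

**Remark 1.** Part (a) multiplies the familiar rate $1/G$ by $n^{-\gamma}$. For $\gamma>1$, two curves give a risk smaller than $1/n$. By part (b), the exponent for fixed $G$ depends only on the two most regular curves.

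**Remark 2.** Put $\sigma_g^{-2}=\sum_{h\ne g}\rho_h^{-1}$. Then (4) implies
$$
R_n^{-1}=\sum_g\rho_g^{-1},\qquad nR_n=N_g\sigma_g^2,\qquad n\kappa_g=\rho_g+\sigma_g^2. \tag{6}
$$
The number $\rho_g$ is Pinsker's risk at noise variance $\kappa_g$, and $N_g$ is the corresponding number of degrees of freedom. Thus (6) can be read as follows: each curve learns the factors from the consensus of the others, whose error is $\sigma_g^2$, and the resulting precisions add.

### 2.4 Truncation analysis

The next result identifies three obstacles to this accuracy.

**Proposition 1.**

*(a) Fix a model (1). Suppose that some $v\neq0$ has $B_gv\in\operatorname{ran}D_g^{1/2}$ for every $g$. Then $\liminf_n\inf_{\widehat F}\mathbb E\,\ell(\widehat F)>0$, even if the model is known.*

*(b) Fix a model (1) in which every $D_g$ is injective. Let $\widehat F$ be the fFAS estimator, that is, the $K$ leading principal components of the pooled unstandardized scores, either true or estimated. Let the truncation levels $m_g\ge K$ be arbitrary, possibly random or infinite. Then $\mathbb P\{\ell(\widehat F)\ge c\}\to1$ for some $c>0$.*

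*(c) In the setting of Corollary 1(a), every estimator that uses only the first $m\ge K$ true scores of each curve has maximal risk at least $c/(Gm^\gamma)$ for $n\ge2K$.*

**Remark 3.** Part (b) applies to Example 1, where the optimal risk tends to zero polynomially. Part (c) shows that, for equally regular curves, the optimal rate needs of order $n$ scores per curve. Condition (A2) of Ma et al. (2025), imposed so that individual scores can be estimated, allows only $o(n^{1/(2a+2)})$.

## 3 Estimated scores and factor-augmented selection

### 3.1 Factor recovery with unknown eigenfunctions

Individual scores need not be estimated well, because only their span matters. Let $\widehat P_g$ be the projection onto the $m_g$ leading eigenvectors of the Gram matrix $(\langle X_i^{(g)},X_{i'}^{(g)}\rangle)_{i,i'\le n}$. Up to a common scale, these eigenvectors are the standardized sample score vectors.

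Given positive numbers $r_g$, let $\widehat F_{\rm S}$ consist of the eigenvectors of
$$
\sum_{g=1}^Gr_g^{-1}(I-\widehat P_g)
$$
for its $K$ smallest eigenvalues. Only the ratios of the $r_g$ affect the estimator. Put $\lambda_g=m_g^{-1}\sum_{j>m_g/2}\tau_{gj}$.

**Theorem 2.** *There are $c,C>0$, depending only on $K$, with the following property. In any model (1) with $G\ge2$, suppose that $1\le m_g\le n/4$, $\delta_g(\lambda_g)\le r_g$ and $r_1\le\cdots\le r_G\le c$. Then, with $s^{-2}=\sum_{g\ge2}r_g^{-1}$,*
$$
\mathbb E\,\ell(\widehat F_{\rm S})\le C\Big\{\min(r_1,s^2)+\frac{m_1s^2}n+Ge^{-cn}\Big\}.
$$

**Corollary 2.** *(a) Take equal weights and $m_g=\lfloor n/4\rfloor$. In any fixed model whose $G\ge2$ curves all reveal the factors, $\mathbb E\,\ell(\widehat F_{\rm S})\to0$.*

*(b) Let Assumption 1 hold, let $\tau_{gj}\asymp j^{-a}$ uniformly for some $a>1$, and let $\gamma_g\le a$. With $m_g=\lfloor N_g/4\rfloor$ and $r_g$ proportional to $\rho_g$,*
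$$
\sup_{\mathcal P}\mathbb E\,\ell(\widehat F_{\rm S})\lesssim R_n .
$$
*If the $\gamma_g$ are equal, the choice in (a) also attains this rate, without knowledge of $\gamma_g$, $L_g$ or $a$.*

**Remark 4.** The restriction $\gamma_g\le a$ is automatic when $D_g$ is injective. Indeed, if $\gamma_g\ge a$, then $\beta=\sum_j\tau_{gj}^{-1/2}\phi_{gj}\psi_{gj}^\top$ is bounded and $f_i=\beta^*X_i^{(g)}$, which forces $D_g\beta=0$.

### 3.2 Consequences for functional variable selection

Consider a fixed model (1) with injective $D_g$, and a response
$$
y_i=\sum_{g=1}^G\langle\beta_g,X_i^{(g)}\rangle+\alpha^\top f_i+\varepsilon_i .
$$
The errors are i.i.d., centered, square integrable, and independent of the factors and curves. The term $\alpha^\top f_i$ allows the factors to act as confounders.

Let $\mathbf A\in\mathbb R^{n\times Gk}$ hold the coefficients of the curves on fixed orthonormal functions $e_1,\dots,e_k$. Let $\widehat\eta=(\widehat\eta_1,\dots,\widehat\eta_G)$ minimize the lasso version of the selection criterion of Ma et al. (2025),
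$$
\frac1{2n}\|(I-P_{\widehat F})(y-\mathbf A\eta)\|^2+\lambda\|\eta\|_1 .
$$

**Theorem 3.** *Suppose that each nonzero $\beta_g$ has $\langle e_j,D_g\beta_g\rangle\ne0$ for some $j\le k$. Suppose also that $\widehat F$ has rank $K$, that $\lambda\to0$, and that $n^{-1}+\mathbb E\,\ell(\widehat F)=o(\lambda^2)$. Then $\{g:\widehat\eta_g\ne0\}=\{g:\beta_g\ne0\}$ with probability tending to one.*

For a complete basis, the first condition holds once $k$ is large. By Corollary 2(a), a suitable $\widehat F$ exists as soon as two given curves reveal the factors. The idiosyncratic variances need not be small, and no irrepresentable condition is imposed.

## 4 Conclusion

The infinite dimension of a curve can replace a large cross-section. The exact cost of not knowing the loadings is given by (4), and approaching it requires the low-variance scores that variance-based truncation discards.

The results assume Gaussian, fully observed curves, independent idiosyncratic parts and a known $K$. In these respects the setting is narrower than that of Ma et al. (2025). The exact constant is attained with known marginal covariances and regularities. When the covariances are unknown, only the rate is established here.

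## References

Ayme, A. and Loureiro, B. (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Amer. Statist. Assoc.* 113, 1210–1218.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

Carroll, J. D. (1968). Generalization of canonical correlation analysis to three or more sets of variables. *Proc. 76th Convention Amer. Psychol. Assoc.*, 227–228.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* 74, 267–286.

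Delaigle, A., Hall, P. and Pham, T. (2019). Clustering functional data into groups by using projections. *J. R. Stat. Soc. B* 81, 271–304.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.

Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. *J. Econometrics* 216, 71–85.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Guttman, L. (1955). The determinacy of factor score matrices with implications for five other basic problems of common-factor theory. *Brit. J. Statist. Psychol.* 8, 65–81.

Hörmann, S. and Jammoul, F. (2020). Consistently recovering the signal from noisy functional data. arXiv:2012.05051.

Ma, H., Shen, Z., Feng, X. and Liu, X. (2025). Sparsity learning via structured functional factor augmentation. arXiv:2501.02244.

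Ma, Z. and Li, X. (2016). Subspace perspective on canonical correlation analysis: dimension reduction and minimax rates. arXiv:1605.03662.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 175–192.

Sørensen, M., Kanatsoulis, C. I. and Sidiropoulos, N. D. (2020). Generalized canonical correlation analysis: a subspace intersection approach. arXiv:2003.11205.

Tavakoli, S., Nisol, G. and Hallin, M. (2019). Factor models for high-dimensional functional time series. arXiv:1905.10325.

# SUPPLEMENTARY MATERIAL

## 5 Conventions and auxiliary lemmas

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$. The symbol $\widetilde O(x)$ denotes a quantity bounded in absolute value by $x(\log n)^C$. All constants and $o(1)$ terms in the proof of Theorem 1 are uniform in the indices and in the model. Polynomially many w.o.p. events can therefore be intersected.

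We use four standard facts.

- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt b\pm(\sqrt a+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For a fixed matrix $M$ and a standard Gaussian vector $w$, w.o.p. $w^\top Mw=\operatorname{tr}M+\widetilde O(\|M\|_F)$ and $\|Mw\|=\|M\|_F+\widetilde O(\|M\|)$.
- **(F3)** A summable nonnegative combination of $\chi^2_n$ variables exceeds twice its mean with probability at most $e^{-cn}$.
- **(F4)** Let $O$ be uniform on the $(2n+K+1)\times K$ matrices with orthonormal columns. Its first $n$ rows $x$ have density proportional to $\nu(x)=\det(I-x^\top x)^{n/2}1\{\|x\|<1\}$ (Eaton, 1989, Chapter 7). The determinant is distributed as a product of independent $\mathrm{Beta}((n+K+2-k)/2,n/2)$ variables, $k\le K$. Hence $\mathbb E\|(I-x^\top x)^{-1}\|^2\le C$ for large $n$.

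For the proof of Theorem 1, label the curves so that $\rho_1\le\cdots\le\rho_G$, and write $R=R_n$ and $\sigma=\sigma_1$. Call curve $g$ *dominant* if $N_g<n/2$, which is equivalent to $\rho_g<\sigma_g^2$, and *ordinary* otherwise. Only curve 1 can be dominant. By (6),
$$
\text{ordinary: }\ \sigma^2\le\rho_g,\ \ n\kappa_g\le2\rho_g;\qquad\text{dominant: }\ \rho_1\le2R,\ \ n\kappa_1\le2\sigma^2 .
$$
A dominant curve has $N_1\ge n\rho_1/(2\sigma^2)\gtrsim nN_1^{-\gamma_1}$. Consequently, in all cases and for large $n$,
$$
\min_gN_g\ge n^c,\qquad G\sigma^2\le2\rho_G\le n^{-c},\qquad R\ge n^{-C}. \tag{7}
$$

Let $\Phi=(F^\top F)^{1/2}$ and $Q=F\Phi^{-1}$, and complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. For an $n\times n$ matrix $\mathcal M\succeq0$, its *blocks* are
$$
A=Q^\top\mathcal MQ,\qquad E=Q_\perp^\top\mathcal MQ,\qquad H=Q_\perp^\top\mathcal MQ_\perp .
$$

**Lemma 2.** *Let $\widehat F$ consist of orthonormal eigenvectors of $\mathcal M$ for its $K$ smallest eigenvalues. If $\vartheta=\|A\|\|H^{-1}\|<1$, then*
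$$
\ell(\widehat F)\le n^{-1}\|\Phi\|^2(1-\vartheta)^{-2}\|H^{-1}E\|_F^2 .
$$

**Proof.** By the Courant–Fischer theorem, the diagonal matrix $\mathcal D$ of these eigenvalues has norm at most $\|A\|$. The eigenvalue equation gives
$$
Q_\perp^\top\widehat F=-H^{-1}EQ^\top\widehat F+H^{-1}Q_\perp^\top\widehat F\mathcal D .
$$
Thus $(1-\vartheta)\|Q_\perp^\top\widehat F\|_F\le\|H^{-1}E\|_F$. Finally, $\|(I-P_{\widehat F})Q\|_F=\|Q_\perp^\top\widehat F\|_F$. ∎

In the next two lemmas, $n'$ is either $n$ or $n-K$.

**Lemma 3.** *Let $P_1,\dots,P_G$ be independent projections in $\mathbb R^{n'}$, of rank at most $n/4$, with rotation-invariant laws. Let $0<r_1\le\cdots\le r_G$. With probability at least $1-CGe^{-cn}$,*
$$
\sum_gr_g^{-1}(I-P_g)\succeq c\sum_{g\ge2}r_g^{-1}I .
$$

**Proof.** Enlarge the ranges to the column spaces of independent $n'\times\lfloor n/4\rfloor$ standard Gaussian matrices. By (F1), the concatenation of any two consecutive matrices has bounded condition number, with the stated probability. The smallest angle between consecutive ranges is then bounded below, so $2I-P_{g-1}-P_g\succeq cI$. Multiply by $1/(2r_g)$ and sum over $g\ge2$. ∎

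The next lemma produces (4). It is used for both bounds in Theorem 1. Consider weights $t_{g1}\ge\cdots\ge t_{gp'}\ge0$, with $p\le p'\le p+K$, that satisfy the following conditions.

- **(T1)** $\sum_jt_{gj}/(1+t_{gj})\sim N_g$, and at least $cN_g$ of the $t_{gj}$ lie in $[1,3]$.
- **(T2)** $t_{gj}\lesssim N_g/n$ for $j>n/8$.
- **(T3)** $t_{g,3n}>0$, and $t_{g,3n}\gtrsim1/\log n$ if curve $g$ is ordinary.

**Lemma 4.** *Let $w_{gj}$ be independent $N(0,I_{n'})$ vectors. Put*
$$
\Gamma_g=\kappa_g\sum_jt_{gj}w_{gj}w_{gj}^\top,\qquad S=\Big(\sum_g\Gamma_g^{-1}\Big)^{-1},\qquad J_g=S\Gamma_g^{-1},
$$
$$
d_g=\kappa_g\sum_j\frac{t_{gj}}{(1+t_{gj})^2},\qquad \mu_g=\max_j(1+t_{gj})^2\|J_gw_{gj}\|^2 .
$$
*Under Assumption 1 and (T1)–(T3), w.o.p.*
$$
\|S\|\lesssim\sigma^2,\qquad\operatorname{tr}S\sim nR,\qquad\sum_gd_g\mu_g\le(1+o(1))nR .
$$

**Proof.** Let $S_g=(\sum_{h\ne g}\Gamma_h^{-1})^{-1}$ and $\Omega_g=(\Gamma_g+S_g)^{-1}$. Then $J_g=S_g\Omega_g$ and $\sum_gJ_g=I$. Put $b_g=\min(1,\sigma^2/\rho_g)$, so that $\sum_g\rho_gb_g^2\le2\sigma^2$. All statements below hold w.o.p.

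*Step 1: preliminary bounds.* We claim that
$$
\|S\|\lesssim\sigma^2,\qquad \operatorname{tr}\Omega_g\gtrsim\frac1{\kappa_g},\qquad\|\Omega_g\|\lesssim\frac{\log n}{n\kappa_g},\qquad\|J_g\|\lesssim b_g\log n,\qquad\operatorname{tr}S\gtrsim\frac{nR}{\log n}. \tag{8}
$$

Let $P_g$ project onto the span of the $w_{gj}$ with $j\le n/8$. By (T2) and (F1), the remaining terms of $\Gamma_g$ sum to a matrix of norm $O(\rho_g)$. Hence $\Gamma_g^{-1}\succeq c\rho_g^{-1}(I-P_g)$, and Lemma 3 gives the first bound.

It also follows that $S_g^{-1}\succeq c\sigma_g^{-2}(I-\bar P)$, where $\bar P$ is a convex combination of the $P_h$ and so has trace at most $n/8$. Thus all but $n/4$ eigenvalues of $S_g$ are $O(\sigma_g^2)$, and all but $n/8$ eigenvalues of $\Gamma_g$ are $O(\rho_g)$. By Weyl's inequality and (6), at least $n/2$ eigenvalues of $\Gamma_g+S_g$ are $O(n\kappa_g)$. This gives the second bound.

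For ordinary $g$, (T3) and (F1), applied to the first $2n$ vectors, give
$$
\|\Gamma_g^{-1}\|\lesssim\rho_g^{-1}\log n . \tag{9}
$$
This yields the third and fourth bounds for ordinary $g$, and also $\|S_1^{-1}\|\lesssim\sigma^{-2}\log n$. For a dominant curve, use $\Omega_1\preceq S_1^{-1}$ and $J_1=I-SS_1^{-1}$.

Finally, by (T1) and (F1), at least $cN_1$ eigenvalues of $\Gamma_1$ exceed $cn\kappa_1\ge c\sigma^2$. Since $S^{-1}=\Gamma_1^{-1}+S_1^{-1}$, as many eigenvalues of $S$ exceed $c\sigma^2/\log n$. The identity $N_1\sigma^2=nR$ gives the last bound.

These arguments also apply after any one vector $w_{gj}$ is deleted.

*Step 2: deleting one vector.* Define $a_g=(\kappa_g\operatorname{tr}\Omega_g)^{-1}$, so that $a_g\lesssim1$. Fix $w=w_{gj}$, and let $\Omega'$ and $J'$ be the versions of $\Omega_g$ and $J_g$ computed without $w$. They are independent of $w$ and differ from $\Omega_g$ and $J_g$ by matrices of rank at most one. The Sherman–Morrison formula gives
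$$
\Omega_gw=\frac{\Omega'w}{1+\kappa_gt_{gj}w^\top\Omega'w},\qquad J_gw=\frac{J'w}{1+\kappa_gt_{gj}w^\top\Omega'w}. \tag{10}
$$
By (F2) and (8), $w^\top\Omega'w\sim\operatorname{tr}\Omega_g$, so the denominator is $(1+o(1))(1+t_{gj}/a_g)$. In the same way,
$$
w^\top J'w=\operatorname{tr}J_g+\widetilde O(\|J_g\|_F+b_g),\qquad\|J'w\|=\|J_g\|_F+\widetilde O(b_g). \tag{11}
$$

Let $\varrho_g(a)=\kappa_g\sum_jat_{gj}/(a+t_{gj})$ and $\hat\rho_g=\varrho_g(a_g)$. Then $\hat\rho_g\lesssim\rho_g$. Multiply (10) on the left by $\kappa_gt_{gj}w^\top$ and sum over $j$. Since $\operatorname{tr}(\Gamma_g\Omega_g)=n'-\operatorname{tr}J_g$ and $J_g\Gamma_g=S$, we obtain
$$
\sum_{h\ne g}\operatorname{tr}J_h\sim\frac{\hat\rho_g}{a_g\kappa_g},\qquad
\operatorname{tr}S=(1+o(1))\hat\rho_g\operatorname{tr}J_g+\widetilde O\big(\rho_g\|J_g\|_F+\sigma^2\big). \tag{12}
$$

The error term is $o(\operatorname{tr}S)$. To see this, note first that $\sigma^2=\widetilde O(\operatorname{tr}S/N_1)$ by (8). For ordinary $g$, (9) gives $\rho_g\|J_g\|_F=\widetilde O(\|S\|_F)$, and $\|S\|_F^2\lesssim\sigma^2\operatorname{tr}S$. For a dominant curve, $\rho_1\|J_1\|_F=\widetilde O(\sqrt nR)$. In each case, (7) and (8) give a polynomial saving.

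*Step 3: the fixed point.* We now have $\operatorname{tr}J_g\sim\operatorname{tr}S/\hat\rho_g$. Summing over $g$, and substituting in the first relation of (12), gives
$$
\operatorname{tr}S\sum_g\hat\rho_g^{-1}\sim n,\qquad a_gn\kappa_g\sim\hat\rho_g+\Big(\sum_{h\ne g}\hat\rho_h^{-1}\Big)^{-1}. \tag{13}
$$
The function $\varrho_h(a)$ is increasing, and $\varrho_h(a)/a$ is decreasing. By (T1), for each small fixed $\epsilon>0$ and large $n$,
$$
\varrho_h(a)\le(1-c\epsilon)a\rho_h\quad(a\ge1+\epsilon),\qquad\varrho_h(a)\ge(1+c\epsilon)a\rho_h\quad(a\le1-\epsilon).
$$
Suppose that $a=\max_ga_g\ge1+\epsilon$. At a maximizing $g$, the right side of the second relation in (13) is at most $(1-c\epsilon)a(\rho_g+\sigma_g^2)=(1-c\epsilon)an\kappa_g$, a contradiction. The minimum is treated in the same way. Hence $a_g\to1$ uniformly, $\hat\rho_g\sim\rho_g$, and $\operatorname{tr}S\sim nR$.

*Step 4: the last assertion.* By (10) and (11), for every $j$,
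$$
\sqrt{\mu_g}\le(1+o(1))(1+t_{gj})\|J_gw_{gj}\|+\widetilde O(b_g).
$$
Apply Minkowski's inequality over all pairs $(g,j)$ with weights $\kappa_gt_{gj}/(1+t_{gj})^2$. Use $d_g\lesssim\rho_g$ and the identity
$$
\sum_{g,j}\kappa_gt_{gj}\|J_gw_{gj}\|^2=\sum_g\operatorname{tr}(S\Gamma_g^{-1}S)=\operatorname{tr}S .
$$
The result is $(\sum_gd_g\mu_g)^{1/2}\le(1+o(1))(\operatorname{tr}S)^{1/2}+\widetilde O(\sigma)$. Since $\sigma^2=nR/N_1$, the last term is negligible. ∎

## 6 Proofs of the main results

### Proof of Lemma 1

Drop the index $g$. Minimizing the quadratic gives $\delta(\lambda)=\operatorname{tr}\{I-B^*(\Sigma+\lambda)^{-1}B\}$. The identity $B^*\phi_j=\tau_j^{1/2}\psi_j$ and Woodbury's formula give (2).

As $\lambda\to0$, $\delta(\lambda)$ tends to the trace of $I-\Psi^\top\Psi=\operatorname{Cov}(f_i\mid X_i)$. So (i), (ii) and (iii) are equivalent.

Condition (iv) says that $\langle Bv,(D+\lambda)^{-1}Bv\rangle$ increases to infinity as $\lambda\downarrow0$, for each unit vector $v$. By monotonicity and compactness of the sphere, this divergence is uniform in $v$. By (2), it is therefore equivalent to (iii). ∎

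### Proof of Theorem 1: upper bound

Put $t_{gj}=q_{gj}^{-1}-1$. The second entry of the minimum in (5) is active for only $o(N_g)$ indices. The third changes $\sum_j(1-q_{gj})$ by $O(N_g/\log n)$. Riemann sums therefore give
$$
\sum_{j\le p}(1-q_{gj})\sim N_g,\qquad d_g=\kappa_g\sum_{j\le p}q_{gj}(1-q_{gj})\sim\frac{\rho_g}{1+\gamma_g}=L_gM_g^{-\gamma_g}. \tag{14}
$$
Condition (T1) follows. For (T2), either $j>M_g$ and $t_{gj}\lesssim N_g/(n\log n)$, or $n/8<j\le M_g$, in which case $N_g\asymp n$ and $t_{gj}\lesssim1$. Finally, $t_{gj}\ge N_g/(n\log n)$ for all $j\le p$, which gives (T3).

Since $\ell\le\|F\|_F^2/n$ and $R\ge n^{-C}$, the complements of w.o.p. events contribute $o(R)$ to the risk.

*Step 1: conditioning on the factors.* Drop the index $g$, and set $q_j=1$ for $j>p$. We have $q_j\le(j/M)^\gamma\log n$ and $q_j^2\le(j/M)^\gamma$ for all $j$. By (3) and (14), splitting the second sum below at $j=\log n$,
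$$
\eta:=\sum_jq_j\|\psi_j\|^2=\widetilde O(\rho),\qquad\sum_jq_j^2\|\psi_j\|^2\le\widetilde O(M^{-2\gamma})+(1+o(1))LM^{-\gamma}\sim d. \tag{15}
$$
Rotating the unused scores changes neither sum. We may therefore assume that $\Psi$ has $p+K$ rows and $Z$ has $p+K$ columns. Let
$$
\mathbf q=\operatorname{diag}(q_j),\qquad V=\kappa(\mathbf q^{-1}-I),\qquad\Pi=I-\Psi\Psi^\top .
$$
Then $\Gamma=ZVZ^\top$ and $\Pi$ is a projection. Given $F$, the rows of $Z$ are $N(\Psi f_i,\Pi)$, so
$$
Z_0:=Q^\top Z=\Phi\Psi^\top+W_0\Pi,\qquad Q_\perp^\top Z=W\Pi .
$$
Here $W_0$ and $W$ are standard Gaussian, independent of each other, of $F$, and across curves. Condition on $F$ and on all the $W_0$, on the w.o.p. event that $\|n^{-1/2}\Phi-I\|=o(1)$ and $\|W_0\|\lesssim\sqrt n$.

Define
$$
\beta_0=VZ_0^\top(Z_0VZ_0^\top)^{-1},\qquad V_0=V-\beta_0Z_0V,\qquad V'=\Pi V_0\Pi,\qquad T=\Pi\beta_0 .
$$
By the Schur complement formula, two of the blocks of $\Gamma^{-1}$ are
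$$
H_g=(WV'W^\top)^{-1},\qquad E_g=-H_gWT. \tag{16}
$$

The matrix $V-V_0$ is positive semidefinite of rank $K$, and $\Pi$ has corank $K$. So the $j$th eigenvalue of $V'$ lies between the $(j+2K)$th and the $j$th eigenvalues of $V$. The eigenvalues $t_j'$ of $V'/\kappa$ therefore satisfy (T1)–(T3). Since $t/(1+t)^2$ has bounded variation, they change $d$ by only $O(\kappa)=o(d)$. Also, (F1) and the lower bound on $t_j$ give $\|H_g\|=\widetilde O(1/\rho)$ w.o.p., for every curve.

*Step 2: the effective bias.* Let $T^*=(I+V'/\kappa)^{-1}T$ and $\beta=\beta_0-V_0T^*/\kappa$. Using $Z_0V_0=0$ and $\Pi T^*=T^*$, one checks that
$$
Z_0\beta=I,\qquad\Pi\beta=T^*,\qquad\kappa\beta=V(Z_0^\top\Xi-\Pi\beta), \tag{17}
$$
where $\Xi=(Z_0VZ_0^\top)^{-1}(\kappa I+Z_0VT^*)$.

For $v\in\mathbb R^K$, these are the Lagrange conditions for $b=\beta v$ in the convex problem
$$
\min\{\|\Pi b\|^2+\kappa b^\top V^+b:\ b\in\operatorname{ran}V,\ Z_0b=v\},
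$$
where $V^+$ is the pseudoinverse. They also give $\Xi=\beta^\top\Pi\beta+\kappa\beta^\top V^+\beta$, so the minimum is $v^\top\Xi v$.

Since $\Pi\Psi=0$, the objective at $b=(I-\mathbf q)\Psi y$ is at most
$$
y^\top\Psi^\top\{\mathbf q^2+\mathbf q(I-\mathbf q)\}\Psi y\le\eta\|y\|^2 .
$$
Moreover, $Z_0(I-\mathbf q)\Psi=\Phi-Z_0\mathbf q\Psi=\sqrt n(I+o(1))$. Choosing $y$ to make $b$ feasible shows that
$$
\|T^*\|^2\le\|\Xi\|\le2\eta/n .
$$

From $I=Z_0\beta=\Phi\Psi^\top\beta+W_0T^*$ we now get $\|\Psi^\top\beta\|\le(1+o(1))n^{-1/2}$. The last equation of (17) can be written as $\beta=(I-\mathbf q)(\Psi\Psi^\top\beta+Z_0^\top\Xi)$. Applying $\Pi$ gives
$$
T^*=-\Pi\mathbf q\Psi\,\Psi^\top\beta+\Pi(I-\mathbf q)Z_0^\top\Xi .
$$
By (15),
$$
\sqrt n\,\|T^*\|_F\le(1+o(1))\|\mathbf q\Psi\|_F+O(\eta)\le(1+o(1))\sqrt d . \tag{18}
$$

For the remaining block $A_g=Q^\top\Gamma^{-1}Q$, use $Q=Z\beta-Q_\perp WT^*$ and $\beta^\top Z^\top\Gamma^{-1}Z\beta\preceq\beta^\top V^+\beta$. This gives, w.o.p.,
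$$
\|A_g\|\le2\|\Xi\|/\kappa+2\|H_g\|\|W\|^2\|\Xi\|=\widetilde O(1). \tag{19}
$$

*Step 3: the risk.* Let $A,E,H$ be the blocks of $\sum_g\Gamma_g^{-1}$. Express each $W_g$ and $T_g$ in an eigenbasis of $V_g'$, and let $w_{gj}$ and $T_{gj}^\top$ be the resulting columns and rows. Lemma 4 applies with $n'=n-K$, weights $t'_{gj}$ and $S=H^{-1}$.

By (7) and (19), $\|A\|\|H^{-1}\|=\widetilde O(G\sigma^2)=o(1)$ w.o.p. Lemma 2 and (16) give, w.o.p.,
$$
\ell(\widehat F_{\rm H})\le(1+o(1))\Big\|\sum_{g,j}J_gw_{gj}T_{gj}^\top\Big\|_F^2 .
$$
The matrices $J_g$ and the event in Lemma 4 are unchanged when any $w_{gj}$ changes sign. Taking the expectation of the squared norm on that event therefore removes all cross terms. Since $T_{gj}=(1+t'_{gj})T^*_{gj}$, the remaining terms satisfy
$$
\sum_{g,j}\|J_gw_{gj}\|^2\|T_{gj}\|^2\le\sum_g\mu_g\|T_g^*\|_F^2\le\frac{1+o(1)}n\sum_gd_g\mu_g\le(1+o(1))R,
$$
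by (18) and Lemma 4. ∎

### Proof of Theorem 1: lower bound

*Step 1: the prior.* Fix a small $\epsilon>0$; constants may now depend on it. For $j\le p$, let
$$
t_{gj}=\min\big[\{(M_g/j)^{\gamma_g/2}-1\}_+,\ \log n\big]+\frac{(N_g/n)^{1+\gamma_g}}{\log n},\qquad V_g=\kappa_g\operatorname{diag}(t_{gj}).
$$
These weights satisfy (T1)–(T3), by the same computations as before. For $\Theta\in\mathbb R^{p\times K}$ with rows $\theta_j$, put
$$
\omega_g(\Theta)=L_g^{-1}\sum_j\max(j,M_g/\log n)^{\gamma_g}\|\theta_j\|^2 .
$$

Let $\pi_g$ be the Gaussian density under which the columns of $\Theta$ are independent $N(0,(1-3\epsilon)V_g/K)$. Under $\pi_g$, the mean of $\omega_g$ is $1-3\epsilon+o(1)$. Indeed, the main term is determined by
$$
\kappa_gM_g^{1+\gamma_g}\int_0^1(x^{\gamma_g/2}-x^{\gamma_g})\,dx=L_g,
$$
and the logarithmic modifications contribute $o(1)$. As a combination of $\chi_1^2$ variables, $\omega_g$ has coefficients $\widetilde O(1/N_g)$. By (F2), $\omega_g<1-2\epsilon$ w.o.p. under $\pi_g$.

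Let $\chi:[0,\infty)\to[0,1]$ be the square of a smooth function, equal to one on $[0,1-2\epsilon]$ and zero on $[1-\epsilon,\infty)$. Draw $\Theta_g$ from the density proportional to $\pi_g\,\chi(\omega_g)$, and $O_g$ as in (F4), all independently. Put $\Delta_1=0$ and $\Delta_g=\rho_g/\log n$ for $g\ge2$. Define
$$
\Upsilon_g=\{(1-\Delta_g)I-\Theta_g^\top\Theta_g\}^{1/2},\qquad\Psi_g=\big(\Upsilon_g,\ \Theta_g^\top,\ \sqrt{\Delta_g}\,O_g^\top,\ 0\big)^\top .
$$

On the support of the prior, $\|\Theta_g\|_F^2=\widetilde O(\rho_g)$. Hence $\Upsilon_g$ is well defined and smooth, and $\Psi_g^\top\Psi_g=I$. The block $O_g$ adds $O(\Delta_gn^{\gamma_g})=o(1)$ to the sum in (3). So the prior is supported on $\mathcal P$ for large $n$.

*Step 2: the posterior.* Partition the first columns of $Z_g$ as $(Y_g,W_g,W_g')$, conformably with $\Psi_g$. The other columns are independent noise. For each $g$,
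$$
F=Y_g\Upsilon_g+W_g\Theta_g+\sqrt{\Delta_g}\,W_g'O_g .
$$
Fix $\Theta=(\Theta_1,\dots,\Theta_G)$ and integrate out the $O_g$. The scores of curve 1 are standard Gaussian and determine $F=Y_1\Upsilon_1+W_1\Theta_1$.

For $g\ge2$, the scores of curve $g$ are standard Gaussian and independent of $O_g$. By (F4), the density of $F$ given these scores is $\nu(x_g)$ times a function of $W_g'$, where
$$
x_g=(\Delta_gW_g'W_g'^\top)^{-1/2}(F-Y_g\Upsilon_g-W_g\Theta_g).
$$
Dividing by the standard Gaussian density of $F$ gives the density of these scores given $F$, relative to their marginal law. The curves are independent given $F$, because $F$ is independent of the $O_g$.

The posterior density of $\Theta$ is therefore
$$
\mathsf p(\Theta)\ \propto\ \prod_g\pi_g(\Theta_g)\chi(\omega_g(\Theta_g))\cdot\exp\Big(\frac{G-1}2\|F\|_F^2\Big)\prod_{g\ge2}\nu(x_g), \tag{20}
$$
with $F=Y_1\Upsilon_1+W_1\Theta_1$ throughout. For large $n$, this is a compactly supported $C^2$ function.

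*Step 3: curvature of the posterior.* Work on the w.o.p. event that all singular values of $Y_g$, $W_g$ and $W_g'$ are of order $\sqrt n$. This event depends only on the data. Let
$$
\Gamma_g=W_gV_gW_g^\top,\qquad S=\Big(\sum_g\Gamma_g^{-1}\Big)^{-1}.
$$
For ordinary $g$, we have $\|\Gamma_g\|=\widetilde O(\rho_g)$ and $\|\Gamma_g^{-1}\|=\widetilde O(1/\rho_g)$. In particular, $\|S\|=\widetilde O(\sigma^2)$.

Given $v\in\mathbb R^{n\times K}$, differentiate along the straight line with direction
$$
\dot\Theta_g=V_gW_g^\top\Gamma_g^{-1}v,\qquad g=1,\dots,G.
$$
Then $W_g\dot\Theta_g=v$ for every $g$. Put
$$
\mathcal Q_g=\operatorname{tr}(\dot\Theta_g^\top V_g^{-1}\dot\Theta_g)=\operatorname{tr}(v^\top\Gamma_g^{-1}v),\qquad\mathcal Q=\sum_g\mathcal Q_g=\operatorname{tr}(v^\top S^{-1}v).
$$

We have $n\|\dot\Theta_g\|_F^2=\widetilde O(n\kappa_g\mathcal Q_g)$. For a dominant curve, $n\kappa_1\le2\sigma^2$. For an ordinary curve, $n\kappa_g\mathcal Q_g=\widetilde O(\|v\|_F^2)$ and $\|v\|_F^2\le\|S\|\mathcal Q$. Thus $h=\max_g\|\dot\Theta_g\|_F$ satisfies
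$$
nh^2=\widetilde O(\sigma^2\mathcal Q). \tag{21}
$$
Also, $\|\dot\Upsilon_g\|_F=\widetilde O(\sqrt{\rho_g}\,h)$ and $\|\ddot\Upsilon_g\|_F\lesssim h^2$. The factors of (20) contribute to the second derivative of $-\log\mathsf p$ as follows.

1. The Gaussian factors contribute exactly $K\mathcal Q/(1-3\epsilon)$.

2. The cutoffs contribute at most $n^Ch^2\sum_g\zeta_g'$, where $\zeta_g'$ is $(\chi'/\chi)^2+(|\chi'|+|\chi''|)/\chi$ evaluated at $\omega_g$. The function $\chi'^2/\chi$ is bounded. So the prior mean of $\zeta_g'$ is at most a constant times the $\pi_g$-probability of $\{\omega_g\ge1-2\epsilon\}$, which is smaller than every power of $1/n$.

3. The exponential contributes $-(G-1)\{\|\dot F\|_F^2+\operatorname{tr}(F^\top Y_1\ddot\Upsilon_1)\}\le CGnh^2$.

4. Put $\zeta_g=\|(I-x_g^\top x_g)^{-1}\|$. The factor $\nu(x_g)$ contributes at most $Cn\zeta_g^2(\|\dot x_g\|_F^2+\|\ddot x_g\|_F)$. The terms $W_1\dot\Theta_1$ and $W_g\dot\Theta_g$ cancel in $\dot x_g$, so only $\Upsilon_1$ and $\Upsilon_g$ contribute to its derivatives. Hence $\|\dot x_g\|_F^2=\widetilde O(\rho_gh^2/\Delta_g)$ and $\|\ddot x_g\|_F\lesssim h^2/\sqrt{\Delta_g}$. The contribution is $\widetilde O(\zeta_g^2nh^2\rho_g^{-1/2})$.

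By (21), the total is at most $\{K/(1-3\epsilon)+\xi\}\mathcal Q$, where
$$
\xi=\sigma^2(\log n)^C\Big(G+\sum_{g\ge2}\zeta_g^2\rho_g^{-1/2}+n^C\sum_g\zeta_g'\Big)
$$
does not depend on $v$.

Under the joint law of parameters and data, $x_g$ has the distribution in (F4), so $\mathbb E\zeta_g^2\lesssim1$. Moreover, $\sigma^2\sum_{g\ge2}\rho_g^{-1/2}\le\rho_G^{1/2}$. By (7), $\mathbb E\xi\to0$. Markov's inequality gives $\mathbb E(\xi\mid\text{data})=o(1)$ with probability tending to one.

*Step 4: the posterior variance.* Take data for which the preceding bounds hold. Since $\int\ddot{\mathsf p}=0$,
$$
\int\frac{\dot{\mathsf p}^2}{\mathsf p}=\int\mathsf p\,(-\log\mathsf p)''\le\Big(\frac K{1-3\epsilon}+o(1)\Big)\mathcal Q .
$$
For $y\in\mathbb R^{n\times K}$, the linear functional $\operatorname{tr}(y^\top W_1\Theta_1)$ has derivative $\operatorname{tr}(y^\top v)$. Choose $v=Sy$. Integration by parts and the Cauchy–Schwarz inequality give
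$$
\operatorname{Var}\{\operatorname{tr}(y^\top W_1\Theta_1)\mid\text{data}\}\ge\frac{1-3\epsilon-o(1)}K\operatorname{tr}(y^\top Sy). \tag{22}
$$

Let $\widehat F$ be any estimator, and let $P$ project onto the span of the columns of $\widehat F$ and $Y_1$. Then $P$ has rank at most $2K$, and $n\ell(\widehat F)\ge\|(I-P)W_1\Theta_1\|_F^2$. Summing (22) over an orthonormal basis of $\{y:Py=0\}$ gives
$$
n\,\mathbb E\{\ell(\widehat F)\mid\text{data}\}\ge(1-3\epsilon-o(1))(\operatorname{tr}S-2K\|S\|). \tag{23}
$$

*Step 5: evaluating the trace.* The $W_g$ are dependent across curves, so Lemma 4 does not apply directly. However,
$$
W_g=F\Theta_g^\top+\widetilde W_g(I-\Theta_g\Theta_g^\top)^{1/2},
$$
with independent standard Gaussian matrices $\widetilde W_g$. Define $\widetilde\Gamma_g$ and $\widetilde S$ from these matrices.

The difference $W_g-\widetilde W_g$ has rank at most $K$ and, w.o.p., norm $\widetilde O(\sqrt{n\rho_g})$. For $g\ge2$, this gives $\|\Gamma_g-\widetilde\Gamma_g\|=\widetilde O(\rho_g^{3/2})$. By (7) and (9), $\Gamma_g^{-1}\preceq(1+o(1))\widetilde\Gamma_g^{-1}$. For $g=1$, the difference $\Gamma_1^{-1}-\widetilde\Gamma_1^{-1}$ has rank at most $2K$. Interlacing and Lemma 4 now give, w.o.p.,
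$$
\operatorname{tr}S\ge(1-o(1))(\operatorname{tr}\widetilde S-2K\|\widetilde S\|)\sim nR .
$$
Since $\|S\|=\widetilde O(nR/N_1)=o(nR)$, (23) shows that the Bayes risk is at least $(1-3\epsilon-o(1))R$. Let $\epsilon\to0$. ∎

### Proof of Corollary 1

In (a), symmetry gives $N_g=n(1-1/G)$.

In (b), suppose that $N_1\ge cn$ along a subsequence. Then $R_n=O(n^{-\gamma_1})$, so $N_1/n=\sum_{g\ge2}R_n/\rho_g\to0$, a contradiction. Hence $N_1=o(n)$, and $N_g\sim n$ for $g\ge2$. Now solve $R_n\sim\Lambda_1N_1^{-\gamma_1}$ and $nR_n=N_1\sigma_1^2$, using $\sigma_1^{-2}\sim\sum_{g\ge2}n^{\gamma_g}/\Lambda_g$. ∎

### Proof of Proposition 1

Given the curves, or any fixed set of their scores, the rows of $F$ are independent Gaussian vectors with a common covariance $\mathcal C$. Every estimator based on those data has risk at least $(1-K/n)\operatorname{tr}\mathcal C$. Write $X$, $B$ and $D$ for the stacked curve, loading and idiosyncratic covariance.

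(a) Let $\|v\|=1$ and $Bv=D^{1/2}w$. For any $\beta$,
$$
\mathbb E(v^\top f-\langle\beta,X\rangle)^2\ge(1-\langle D^{1/2}\beta,w\rangle)^2+\|D^{1/2}\beta\|^2\ge(1+\|w\|^2)^{-1}.
$$
The conditional mean of $v^\top f$ is a mean-square limit of such linear functionals. Hence $v^\top\mathcal Cv>0$.

(b) Let $\mathbf X\beta$ denote the matrix with rows $(\beta^*X_i)^\top$. Let $\hat\lambda_K$ be the $K$th eigenvalue of the sample covariance of the pooled scores. The construction of principal components gives $P_{\widehat F}F=\mathbf X\hat\beta$, with
$$
\|\hat\beta\|_F\le(n\hat\lambda_K)^{-1/2}\|F\|_F .
$$
By interlacing, $\hat\lambda_K\ge\tau_{1K}+o_P(1)$. So $\hat\beta$ lies in a fixed closed ball with probability tending to one.

By the law of large numbers for covariance operators, $n^{-1}\|F-\mathbf X\beta\|_F^2$ converges uniformly on this ball to
$$
\|I-\beta^*B\|_F^2+\operatorname{tr}(\beta^*D\beta).
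$$
This convex continuous function attains its infimum on the ball, by weak compactness. It never vanishes, because $D$ is injective.

(c) Put $\epsilon=\min\{1/2,L/(Km^\gamma)\}$. Let each $\Psi_g$ equal $\sqrt{1-\epsilon}\,I_K$ in its first $K$ rows, $\sqrt\epsilon\,I_K$ in rows $m+1,\dots,m+K$, and zero elsewhere. This model belongs to $\mathcal P$. Given the first $m$ scores of all curves,
$$
\mathcal C=\{1+G(1-\epsilon)/\epsilon\}^{-1}I\succeq(\epsilon/G)I .\qquad∎
$$

### Proof of Theorem 2

*Step 1: approximation by sample scores.* Let $\mathbf X_g:L^2(\mathcal T)\to\mathbb R^n$ be the data operator of curve $g$. Compare it with its truncation to the first $\lfloor m_g/2\rfloor$ population components. The Eckart–Young theorem and (F3) give
$$
\|(I-\widehat P_g)\mathbf X_g\|^2\le\frac2{m_g}\sum_{j>m_g/2}\tau_{gj}\|z_{gj}\|^2\le4n\lambda_g
$$
with probability at least $1-e^{-cn}$.

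Let $\beta$ attain $\delta_g(\lambda_g)$, and write $F=(F-\mathbf X_g\beta)+\mathbf X_g\beta$. Another use of (F3) gives $\|(I-\widehat P_g)F\|_F^2\lesssim nr_g$. Therefore, outside an event of probability $CGe^{-cn}$, we have $nI/2\preceq F^\top F\preceq2nI$ and all the events
$$
\mathcal G_g=\{\|(I-\widehat P_g)Q\|_F^2\le Cr_g\}
$$
hold. Exceptional events of this size contribute $CGe^{-cn}$ to the risk, after decreasing $c$.

*Step 2: symmetry.* Condition on $F$. Let $A_g,E_g,H_g$ be the blocks of $r_g^{-1}(I-\widehat P_g)$, and let $A,E,H$ be their sums. Let $U_g$ project onto the range of $Q_\perp^\top\widehat P_g$.

The curves are independent, and the law of each is invariant under orthogonal transformations of $\mathbb R^n$ that fix $F$. So the $U_g$ are independent with rotation-invariant laws. For the same reason, the matrices $\bar E_g=E_g1_{\mathcal G_g}$ are independent and centered. They satisfy $\|\bar E_g\|_F^2\lesssim1/r_g$.

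Since $H_g\succeq r_g^{-1}(I-U_g)$, Lemma 3 gives $\|H^{-1}\|\lesssim s^2$ outside another exceptional event. On $\bigcap_g\mathcal G_g$ we have $\|A\|\lesssim G$, and $Gs^2\le2r_G$. If the constant bounding $r_G$ is small enough, Lemma 2 gives
$$
\ell(\widehat F_{\rm S})\lesssim\Big\|H^{-1}\sum_g\bar E_g\Big\|_F^2 .
$$

*Step 3: two cases.* If $r_1\ge s^2$, the expectation of the right side on these events is at most $Cs^4\sum_gr_g^{-1}\le2Cs^2$, as required.

Now let $r_1<s^2$. Since $\|H-H_1\|\le s^{-2}$, we have $\|H^{-1}H_1\|\lesssim1$. The identity $(I-\widehat P_1)\widehat P_1Q=0$ gives
$$
E_1=-H_1Q_\perp^\top\widehat P_1Q\,(Q^\top\widehat P_1Q)^{-1},
$$
so $\|H^{-1}E_1\|_F^2\lesssim r_1$ on $\mathcal G_1$.

Also, $H_1(I-U_1)=r_1^{-1}(I-U_1)$, so $\|H^{-1}(I-U_1)\|\lesssim r_1$. For $\bar E=\sum_{g\ge2}\bar E_g$, it follows that
$$
\|H^{-1}\bar E\|_F^2\lesssim s^4\|U_1\bar E\|_F^2+r_1^2\|\bar E\|_F^2 .
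$$
Here $\mathbb E\|\bar E\|_F^2\lesssim s^{-2}$. The projection $U_1$ is independent of $\bar E$ and satisfies $\mathbb EU_1\preceq m_1I/(n-K)$. The expectation of the right side is therefore at most $C(m_1s^2/n+r_1)$. ∎

### Proof of Corollary 2

In (a), $\lambda_g\to0$, so $\max_g\delta_g(\lambda_g)\to0$ by Lemma 1. Apply Theorem 2 with every $r_g$ equal to this maximum.

In (b), $\lambda_g\asymp m_g^{-a}$. By (2) and (3),
$$
\delta_g(\lambda_g)\lesssim\sum_j\min\{1,(j/m_g)^a\}\|\psi_{gj}\|^2\lesssim m_g^{-\gamma_g}.
$$
We may therefore take $r_g=C\rho_g$. By (6), $\min(\rho_1,\sigma^2)\le2R_n$ and $N_1\sigma^2/n=R_n$. If the $\gamma_g$ all equal $\gamma$, equal weights give risk $O(G^{-1}n^{-\gamma})$, while $R_n^{-1}=\sum_g\rho_g^{-1}\lesssim Gn^\gamma$. ∎

### Proof of Theorem 3

We have $\|P_{\widehat F}-P_F\|^2\le\|(I-P_{\widehat F})Q\|_F^2=o_P(\lambda^2)$. Multiplication by $I-P_F$ removes the factor terms from both $\mathbf A$ and $y$. Hence
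$$
n^{-1}\mathbf A^\top(I-P_{\widehat F})\mathbf A=\mathbf D+o_P(\lambda),\qquad n^{-1}\mathbf A^\top(I-P_{\widehat F})y=\mathbf b+o_P(\lambda).
$$
Here $\mathbf D$ is block diagonal with positive definite blocks $\mathbf D_g=(\langle e_j,D_ge_l\rangle)_{j,l\le k}$, and $\mathbf b_g=(\langle e_j,D_g\beta_g\rangle)_{j\le k}$.

Minimize the criterion over the active blocks only. Since $\lambda\to0$, the $g$th block of this minimizer converges in probability to $\mathbf D_g^{-1}\mathbf b_g\ne0$. At this minimizer, the gradient of the quadratic part in every inactive coordinate is $o_P(\lambda)$. So, with probability tending to one, it satisfies the optimality conditions of the full problem, and that problem is strictly convex. It therefore equals $\widehat\eta$. ∎
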